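\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\GALC}{\ensuremath{\mathsf{G}\text{-}\mathfrak{I}\mathcal{ALC}}}
\newcommand{\GALCQ}{\ensuremath{\mathsf{G}\text{-}\mathfrak{I}\mathcal{ALCQ}}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\VO}{\mathcal{V}_{\Omc}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\atLeast}[3]{{\ge}#1\,#2.#3}
\newcommand{\sle}{\trianglelefteq}
\newcommand{\sget}{\mathrel{{:}{\approx}}}

\title{Counting Truth Degrees in Infinitely Valued \GALCQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

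\begin{document}
\maketitle

\begin{abstract}
Under G\"odel semantics, a consistent fuzzy ontology may have only models with infinitely many truth degrees. We ask how many degrees are needed to satisfy it up to role depth~$d$. For consistent \GALCQ{} ontologies with local ABoxes, under witnessed semantics, this number is either bounded, or between two positive powers of~$d$, or at least $2^{d^\varepsilon}$ for some $\varepsilon>0$. These cases occur, respectively, when the set of degrees in a model can be finite, can be scattered but not finite, or must contain a copy of~$\mathbb{Q}$. Recognizing each case is \ExpTime-complete. In contrast, the exponent in the polynomial case can be any positive real whose $n$-bit approximations are computable in space $o(n)$, such as $\sqrt2$ or~$\pi$, and it is undecidable whether it equals~$1$.
\end{abstract}

\section{Introduction}

Fuzzy Description Logics (FDLs) model vague notions by letting concepts and roles hold to a degree. A basic design decision is the choice of these degrees. With a finite chain, one can introduce a classical concept for every threshold and pass the result to a classical reasoner \citep{Stra04,BDGS09}. With the interval $[0,1]$ and the G\"odel t-norm, no finite set of thresholds is adequate, because some consistent ontologies have no finitely valued model \citep{BoDP14}.

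\citet{BoPe15} overcame this obstacle for \GALCQ, the G\"odel extension of $\mathcal{ALCQ}$ with implication and involutive negation. Their reduction to classical $\mathcal{ALCQ}$ records only how the degrees at an element and at its predecessor are ordered, and shows that local consistency is \ExpTime-complete. The method was later extended to more expressive logics \citep{BoPe17}. Numbers reappear only in the soundness proof, which walks down a tree model and inserts fresh degrees between the existing ones. After $d$ levels, it may have created exponentially many.

In this paper, we ask how many of them are necessary. Let $g_\Omc(d)$ be the least number of degrees with which the ontology~$\Omc$ can be satisfied up to distance~$d$ from its named individual. This function measures how long finitely valued reasoning remains faithful: with fewer than $g_\Omc(d)$ degrees, a consistent ontology produces a spurious contradiction within depth~$d$. We work with witnessed models and local ABoxes throughout, and prove two results.

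The first is a trichotomy (Theorem~\ref{thm:tri}). For a consistent ontology, the number $\log_2 g_\Omc(d)$ of bits needed per degree is $O(1)$, or $\Theta(\log d)$, or between $d^\varepsilon$ and $O(d)$. In particular, $g_\Omc$ never grows like $\log d$ or $d^{\log d}$, although it can grow like $2^{\Theta(\sqrt d)}$. The case is determined by the order types of the sets of degrees that models can use, and can be computed in exponential time.

The second result shows that there is no comparably simple description of the polynomial case (Theorem~\ref{thm:exp}). For every real $\alpha>0$ that can be approximated to $n$ bits in space $o(n)$, there is an ontology with $g_\Omc(d)=d^{\alpha+o(1)}$. Thus, although the logic can do no more than compare and complement degrees, some ontology needs $d^{\pi+o(1)}$ of them. Moreover, it is undecidable whether the exponent equals~$\alpha$.

We know of no earlier quantitative study of this kind for FDLs. The closest result comes from program analysis. \citet{CoDZ14} proved that the longest execution of a terminating size-change system over $\{0,\dots,m\}$ has length $\Theta(m^\alpha)$ for a computable rational~$\alpha$. Ontologies correspond to branching systems of order constraints, and our second result shows that both rationality and decidability fail for these. Integer-valued solutions of order constraints on trees were studied by \citet{LaOS20} and \citet{DeQu23}. Our test for finitely valued models adapts their use of automata that follow chains of constraints, and we claim no novelty for that test. Our rankings combine Hausdorff's analysis of scattered orders \citep{Rose82} with Strahler numbers \citep{EsLS14}. That they can be chosen finite parallels a theorem on automatic linear orders \citep{KhRS05}. The importance of dense sets of truth degrees is familiar from first-order G\"odel logics \citep{BaPZ07}.

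\section{Preliminaries}

We use the logic of \citet{BoPe15}. \emph{Concepts} of \GALCQ{} are formed from concept names~$A$ and role names~$r$ by
\[ C,D::=\top\mid A\mid\lnot C\mid C\sqcap D\mid C\to D\mid\forall r.C\mid\atLeast{n}{r}{C}\qquad(n\ge1). \]
We write $\bot$, $C\sqcup D$, and $\exists r.C$ for $\lnot\top$, $\lnot(\lnot C\sqcap\lnot D)$, and $\atLeast{1}{r}{C}$. The sublogic \GALC{} allows only $n=1$.

An \emph{interpretation}~$\Imc$ assigns degrees $A^\Imc(u),r^\Imc(u,w)\in[0,1]$ to the elements $u,w$ of a non-empty domain. The constructors $\top$, $\lnot$, and $\sqcap$ are evaluated as $1$, $1-x$, and $\min\{x,y\}$. Implication is evaluated as $x\Rightarrow y$, which is $1$ if $x\le y$ and $y$ otherwise. Furthermore,
\begin{align*}
(\forall r.C)^\Imc(u)&:=\inf_w\ \bigl(r^\Imc(u,w)\Rightarrow C^\Imc(w)\bigr),\\
(\atLeast{n}{r}{C})^\Imc(u)&:=\sup_{w_1,\dots,w_n\text{ distinct}}\ \min_i\min\{r^\Imc(u,w_i),C^\Imc(w_i)\}.
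\end{align*}
All interpretations are assumed to be \emph{witnessed}, i.e.\ these infima and suprema are attained.

An \emph{ontology}~$\Omc$ consists of finitely many \emph{general concept inclusions (GCIs)} $\langle C\sqsubseteq D\ge q\rangle$ and a \emph{local ABox}. The latter is a finite set of assertions $\langle a{:}C\bowtie q\rangle$ and $\langle a{:}C\bowtie a{:}D\rangle$ about a single individual~$a$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$. The degrees~$q$ are rational, and all numbers are written in binary. A GCI holds at~$u$ if $(C\to D)^\Imc(u)\ge q$; for $q=1$ we write just $C\sqsubseteq D$. A \emph{model} satisfies the assertions at a designated element~$a^\Imc$ and the GCIs at all elements. An ontology with a model is \emph{consistent}.

Let $\sub(\Omc)$ be the set of subconcepts of~$\Omc$, and let $\VO$ consist of $0$, $\frac12$, $1$, and the degrees in~$\Omc$. We denote by $\val(\Imc)$ the closure under $x\mapsto1-x$ of $\VO$ and of all degrees that $\Imc$ assigns to the concept and role names of~$\Omc$. Since $\Imc$ is witnessed, all concepts in $\sub(\Omc)$ take their values in $\val(\Imc)$. A chain is \emph{scattered} if it has no subset order-isomorphic to~$\mathbb{Q}$. Finite unions of scattered subsets of a chain, and finite lexicographic products of scattered chains, are scattered \citep{Rose82}. We call $\Imc$ \emph{finitely valued} or \emph{scattered} if $\val(\Imc)$ is finite or scattered, respectively.

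A \emph{depth-$d$ model} of~$\Omc$ satisfies the ABox, and satisfies the GCIs at all elements reachable from~$a^\Imc$ by at most $d$ role connections of positive degree. The \emph{growth function} of~$\Omc$ is the non-decreasing function
\[ g_\Omc(d):=\min\{|\val(\Imc)|\mid\Imc\text{ is a depth-$d$ model of }\Omc\}, \]
where $\min\emptyset=\infty$. We say that $\Omc$ has \emph{growth exponent} $\alpha\in\mathbb{R}$ if $g_\Omc(d)=d^{\alpha+o(1)}$.

\section{Translating Ontologies into Order Systems}

We first remove the details of the syntax. An \emph{order system}~$\Smc$ has $k$ registers, finitely many states including an initial state~$p_0$, and a finite set of \emph{rules} for each state. A rule is a finite set of \emph{moves} $(\varphi,p')$, where $p'$ is a state and $\varphi$ is a Boolean combination of comparisons between $x_1,\dots,x_k,x_1',\dots,x_k',0,1$. A \emph{configuration} is a pair $(p,v)$ of a state and a tuple $v\in[0,1]^k$.

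A \emph{run of depth} $d\in\mathbb{N}\cup\{\infty\}$ is a tree of height at most~$d$ that is labeled by configurations as follows. For each node on a level smaller than~$d$, with label $(p,v)$, some rule of~$p$ is chosen. The node has one child for each move $(\varphi,p')$ of this rule, labeled by some $(p',v')$ such that $\varphi(v,v')$ holds. Unless stated otherwise, the root has the label $(p_0,(0,\dots,0))$. Runs of depth~$\infty$ are called \emph{complete}. The \emph{values} of a run are $0$, $1$, and all its register contents, and $g_\Smc(d)$ is the least number of values of a run of depth~$d$.

A run of depth~$d$ can be seen as a strategy for surviving $d$ rounds of a game. In each round, \emph{Builder} chooses a rule, \emph{Spoiler} chooses one of its moves, and Builder chooses the new register contents. A player who cannot choose loses.

The \emph{type} of a tuple consists of the order relations between its entries, $0$, and~$1$. The type of a configuration also includes its state. Configurations of the same type are related by an order automorphism of $[0,1]$, and such automorphisms map runs to runs. We may also construct runs over any countable chain with distinct endpoints, since it embeds into $[0,1]$. In particular, $g_\Smc(d)\le m+1$ iff there is a run of depth~$d$ over $\{0,\dots,m\}$.

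We say that $\Omc$ and $\Smc$ \emph{match} if
\begin{itemize}
\item there is a $c$ such that $g_\Smc(d)\le c\,g_\Omc(d+c)$ and $g_\Omc(d)\le c\,g_\Smc(d+c)$ for all~$d$, and
\item $\Omc$ has a model (a finitely valued model, a scattered model) iff $\Smc$ has a complete run (with finitely many values, with a scattered set of values).
\end{itemize}
The first part of the next lemma recasts the construction of \citet{BoPe15}.

\begin{lemma}\label{lem:match}
(a) For every \GALCQ{} ontology, a matching order system with polynomially many registers can be computed in exponential time.
(b) For every order system, a matching \GALC{} ontology can be computed in polynomial time.
\end{lemma}
\begin{proof}
(a) Let $\Umc:=\VO\cup\sub(\Omc)\cup\{\lambda\}$, where $\lambda$ stands for the degree of the incoming role connection. A \emph{valuation} is a map $t\colon\Umc\to[0,1]$ that is the identity on~$\VO$, respects $\top,\lnot,\sqcap,\to$, and satisfies the GCIs. Consider a finite family of pairs $(r_j,t_j)$ of role names and valuations with $t_j(\lambda)>0$. Each member with $r_j=r$ \emph{contributes} $t_j(\lambda)\Rightarrow t_j(C)$ to $\forall r.C$, and $\min\{t_j(\lambda),t_j(C)\}$ to $\atLeast{n}{r}{C}$. The family \emph{supports}~$t$ if the following holds for all restrictions $R\in\sub(\Omc)$.
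\begin{itemize}
\item If $R=\forall r.C$, then no contribution is smaller than $t(R)$, and some contribution equals $t(R)$ unless $t(R)=1$.
\item If $R=\atLeast{n}{r}{C}$, then fewer than $n$ contributions exceed $t(R)$, and at least $n$ are greater than or equal to $t(R)$ unless $t(R)=0$.
\end{itemize}
For fixed~$t$, these conditions depend on at most $h:=2|\sub(\Omc)|$ counts, to which each member adds a vector from $\{0,1\}^h$. Every non-negative integer combination of such vectors is a non-negative integer combination of at most $2h\log_2(4h)$ of them \citep{EiSh06}. Hence, from any supporting family we can select at most that many members which, suitably repeated, still support~$t$. No multiplicity needs to exceed the largest~$n$ in~$\Omc$ (or~$1$, if there is none).

We encode $t$ by storing $|2t(\xi)-1|$ in one register for each $\xi\in\Umc$. The state records the signs of the numbers $2t(\xi)-1$, the type of the register tuple, and the name of the incoming role. The signs and the joint type of two register tuples determine all comparisons between the encoded degrees and their complements.

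The states of~$\Smc$ are $p_0$ and those that arise from valuations. From~$p_0$, Builder may enter any state whose valuations satisfy the ABox, with registers of the recorded type. Every other move specifies a joint type that agrees with its source and target states and leaves the registers for~$\VO$ unchanged. The rules are the sets of at most $2h\log_2(4h)$ such moves that, with some positive multiplicities, describe a supporting family. They can be enumerated in exponential time.

Let $\Imc$ be a depth-$d$ model, and let $u$ be an element at distance less than~$d$ from~$a^\Imc$. Choose witnesses at~$u$ for all value restrictions of degree less than~$1$ and all at-least restrictions of positive degree. They are connected to~$u$ with positive degree. Taking each pair of a role name and a witness once, we obtain a family that supports the valuation of~$u$. Starting at~$a^\Imc$, with $\lambda$ set to~$1$, and repeatedly selecting members as above yields a run of depth $d+1$ with values in $\{|2x-1|\mid x\in\val(\Imc)\}$. In the same way, a model yields a complete run.

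Conversely, take a run. After applying an order automorphism, the register of each $q\in\VO$ contains $|2q-1|$, and then every node except the root encodes a valuation. Delete the root and repeat subtrees according to the multiplicities. Interpret the concept names by the valuations and the edges by~$\lambda$, give all other role connections degree~$0$, and take infinitely many disjoint copies. The resulting interpretation~$\Imc$ is witnessed, as every element has finitely many successors of positive degree. By induction on $C\in\sub(\Omc)$, the degree $C^\Imc(u)$ agrees with the valuation of~$u$ whenever the level of~$u$ plus the role depth of~$C$ is at most the depth of the run. Hence, for a constant~$c$, runs of depth $d+c$ yield depth-$d$ models, and complete runs yield models. Every degree in $\val(\Imc)$ has the form $(1\pm x)/2$ for a value~$x$ of the run. Thus $\Omc$ and $\Smc$ match.

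(b) The concept $\triangle C:=\lnot C\to\bot$ has degree~$1$ where $C$ does, and degree~$0$ elsewhere. Therefore, $\triangle(C\to D)$ expresses $C\le D$. We use concept names $A_p$ for the states, $X_i$ for the current register contents, and $Y_i$ for the previous ones. Let $\widehat\varphi$ be the two-valued concept that expresses~$\varphi$ with $Y_i,X_i,\bot,\top$ in place of $x_i,x_i',0,1$. The ontology asserts $\langle a{:}A_{p_0}=1\rangle$ and $\langle a{:}X_i=0\rangle$, and contains the GCIs
\[ X_i\sqsubseteq\forall r.Y_i,\qquad \exists r.Y_i\sqsubseteq X_i,\qquad \triangle A_p\sqsubseteq C_p. \]
Here $C_p$ is the disjunction, over the rules of~$p$, of the conjunctions of the concepts $\exists r.(\widehat\varphi\sqcap\triangle A_{p'})$ for the moves $(\varphi,p')$ of the rule.

If such an existential restriction has degree~$1$ at~$u$, then its witness~$w$ has $r^\Imc(u,w)=1$, and the first two GCIs at~$u$ give $Y_i^\Imc(w)=X_i^\Imc(u)$. Following witnesses thus turns a depth-$d$ model into a run of depth $d+1$ with values in $\val(\Imc)$. Conversely, infinitely many copies of a run of depth $d+1$, with edges of degree~$1$, form a depth-$d$ model. Its degrees are the values of the run, their complements, and~$\frac12$. The same constructions relate models and complete runs.
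\end{proof}

\section{Classifying the Growth}

Fix an order system~$\Smc$ with $k$ registers. The idea is to measure how often the interval between two values will be subdivided further down in a run.

For a node~$u$, let $V_u$ consist of $0$, $1$, and the register contents at~$u$. We set $B_w:=V_u\cup V_w$ if $w$ is a child of~$u$, and $B_u:=V_u$ for the root. A \emph{span} is a triple $(u,x,y)$ with $x<y$ in~$B_u$. A \emph{ranking} assigns an ordinal $\sigma_u(x,y)$ to each span such that
\begin{itemize}
\item[(R1)] $\sigma_w(x,y)\le\sigma_u(x,y)$ whenever $w$ is a child of~$u$ and $x,y\in V_u$;
\item[(R2)] for all $x<z<y$ in~$B_u$, we have $\sigma_u(x,z)\le\sigma_u(x,y)$ and $\sigma_u(z,y)\le\sigma_u(x,y)$, and at least one of these inequalities is strict.
\end{itemize}
The ranking is \emph{strong} if both inequalities in (R2) are always strict. For $h\in\mathbb{N}$, it is an \emph{$h$-ranking} if all ranks are at most~$h$. The next two lemmata convert values into ranks and back.

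\begin{lemma}\label{lem:rank}
A run with $m+1$ values has a strong $m$-ranking and a $\lfloor\log_2m\rfloor$-ranking. A run with a scattered set of values has a ranking.
\end{lemma}
\begin{proof}
If the values are $0,\dots,m$, take $y-x$ and $\lfloor\log_2(y-x)\rfloor$, respectively.

Now let the set $L$ of values be scattered, and let $R_0$ contain all pairs $x<y$ from~$L$. Let $R_{\gamma+1}$ contain $(x,y)$ if $(x,z),(z,y)\in R_\gamma$ for some~$z$, and take intersections at limit ordinals. By induction, each $R_\gamma$ is closed under enlarging intervals, and so the sequence is decreasing. A pair that belongs to all~$R_\gamma$ could be split into two such pairs, and iterating this would embed $\mathbb{Q}$ into~$L$. Hence, for each pair there is a largest~$\gamma$ with $(x,y)\in R_\gamma$. We take this as $\sigma_u(x,y)$, independently of~$u$. Neither part of an interval has a larger rank than the whole, and if both parts have rank~$\gamma$, then the whole lies in $R_{\gamma+1}$. This proves (R2).
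\end{proof}

\begin{lemma}\label{lem:place}
Suppose that $\Smc$ has a complete run with an $h$-ranking. Then $g_\Smc(d)\le(kd+1)^h+1$ for all~$d$, and $\Smc$ has a complete run with a scattered set of values. If the ranking is strong, then $\Smc$ has a complete run with at most $2^h+1$ values.
\end{lemma}
\begin{proof}
We choose new register contents in an ordered ring~$R$, which is either $\mathbb{Z}$ or the ring $\mathbb{Z}[\omega]$ of polynomials in an infinitely large element~$\omega$. Let $\{0,1\}\subseteq X\subseteq B_u$, and let $f\colon\{0,\dots,h\}\to R$ be positive. A map $\pi\colon X\to R$ is \emph{$f$-wide at~$u$} if
\[ \pi(y)-\pi(x)\ge f(\sigma_u(x,y))\quad\text{for all $x<y$ in~$X$.} \]
Write $f_t(s):=t^s$. Let $(f,f')$ be $(f_{t+1},f_t)$ for some $t\ge1$ in~$R$; for a strong ranking, we also allow $(f_2,f_2)$. We have $f\ge f'$. Since $(t+1)^s\ge t^s+t^{s-1}$ and $2^s=2^{s-1}+2^{s-1}$ for $s\ge1$, condition (R2) gives
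\begin{equation}\label{eq:super}
f(\sigma_u(x,y))\ge f'(\sigma_u(x,z))+f'(\sigma_u(z,y))\quad\text{for all $x<z<y$ in~$B_u$.}
\end{equation}
Given an $f$-wide map on~$X$ and $z\in B_u\setminus X$, set
\[ \pi(z):=\max\{\pi(x)+f'(\sigma_u(x,z))\mid x\in X,\ x<z\}. \]
By~\eqref{eq:super}, we get $\pi(y)-\pi(z)\ge f'(\sigma_u(z,y))$ for all $y\in X$ with $y>z$. The extended map is thus $f'$-wide.

We start at the root with $\pi(0):=0$ and $\pi(1):=t_0^h$, which is $f_{t_0}$-wide. To pass from~$u$ to a child~$w$, we restrict the map to~$V_u$. By (R1), it is as wide at~$w$ as it was at~$u$. We then extend it to~$B_w$ in at most $k$ steps. Wide maps are strictly increasing, and so the new register contents satisfy the same constraints as the old ones.

On level~$j$, we obtain $f_{t_0-kj}$-wide maps, as long as $t_0-kj\ge1$. For $t_0:=kd+1$, this gives a run of depth~$d$ over $\{0,\dots,t_0^h\}$. For $t_0:=\omega$, it gives a complete run whose values are polynomials of degree at most~$h$. These form a lexicographic power $\mathbb{Z}^{h+1}$, which is scattered. For a strong ranking, we take $t_0:=2$ and keep the maps $f_2$-wide on all levels.
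\end{proof}

To connect these lemmata, we must eliminate infinite ranks.

\begin{lemma}\label{lem:game}
If $\Smc$ has a complete run with a (strong) ranking, then it has a complete run with a (strong) $h$-ranking for some $h\in\mathbb{N}$. Whether this is the case can be decided in time $(|\Smc|+2)^{\mathrm{poly}(k)}$.
\end{lemma}
\begin{proof}
We play the game of~$\Smc$ on types of configurations. After a rule and a move have been chosen, Builder chooses a joint type of the old and new tuples that extends the current type and satisfies the constraint of the move. This determines the chain $B_w$ of the new node up to isomorphism. For all $x<z<y$ in~$B_w$, he also \emph{marks} at least one of the steps
\[ (w,x,y)\leadsto(w,x,z)\qquad\text{and}\qquad(w,x,y)\leadsto(w,z,y). \]
In the strong case, he must mark both. In addition, there are unmarked steps $(u,x,y)\leadsto(w,x,y)$ from the previous node~$u$, for $x,y\in V_u$. A \emph{thread} is a sequence of consecutive steps. Builder wins an infinite play if no thread contains infinitely many marked steps. A complete run with a (strong) ranking gives him a winning strategy: he follows the run and marks the steps that decrease the rank.

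A nondeterministic B\"uchi automaton with $O(k^2)$ states recognizes the infinite plays that Builder loses. It guesses a thread, remembering the registers or constants that hold its endpoints, and whether a marked step occurred in the current round. It has an equivalent deterministic parity automaton with $2^{\mathrm{poly}(k)}$ states and $O(k^2)$ priorities \citep{Pite07}. The product with the game is a parity game of size $|\Smc|\cdot2^{\mathrm{poly}(k)}$. Parity games of size~$n$ with $c$ priorities can be solved in time $n^{O(c)}$, and the winner has a positional strategy \citep{Ziel98}.

It remains to turn a positional winning strategy of Builder into a run with bounded ranks. We unfold the strategy into a complete run, realizing the chosen types by the density of $[0,1]$. Suppose that a thread completes two rounds in the same position of the product game, with its endpoints in the same registers or constants, and has a marked step in between. Then Spoiler could repeat this part of the play forever and win, which is impossible. Since a thread makes at most $2k+1$ steps per round, there is a bound~$h$ on the number of marked steps in all threads. Let $\sigma_u(x,y)$ be the largest number of marked steps in a thread starting at $(u,x,y)$. This is a (strong) $h$-ranking.
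\end{proof}

The gaps in the possible growth rates come from a pumping argument applied to ranks. Let $\tau$ be the number of types of configurations, and let $K:=(k+2)^2$.

\begin{lemma}\label{lem:pump}
If $\Smc$ has a run of depth $d\ge\tau(h+1)^K$ with a (strong) $h$-ranking, then it has a complete run with a (strong) $h$-ranking.
\end{lemma}
\begin{proof}
The \emph{profile} of a node~$u$ consists of the type of its configuration and the ranks $\sigma_u(x,y)$ for $x,y\in V_u$, indexed by the positions of $x$ and $y$ in~$V_u$. There are at most $\tau(h+1)^K$ profiles. Let $Z_j$ be the set of root profiles of runs of depth~$j$ that start in arbitrary configurations and carry a (strong) $h$-ranking. As $Z_0\supseteq Z_1\supseteq\dots$, we have $Z_j=Z_{j+1}$ for some $j\le d$.

The root profile of the given run lies in~$Z_j$. Every profile in~$Z_j$ also lies in $Z_{j+1}$, and is therefore the root profile of a ranked run of depth~$1$ in which all children have profiles in~$Z_j$. Using order automorphisms, we attach such runs to each other level by level. Conditions (R1) and (R2) are preserved, because the ranks of a node~$u$ constrain its children only through spans over~$V_u$.
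\end{proof}

We give two families of examples. The system $\Smc_0$ has one register and a single move with the constraint $x_1<x_1'$. It has a complete run, and $g_{\Smc_0}(d)=\Theta(d)$.

For $\ell\ge1$, the system $\Smc_\ell$ stores the endpoints of $\ell$ intervals, each of which is initially set to the whole chain. A \emph{split} takes two rounds. Builder first chooses an index~$i$ and stores a point strictly inside the $i$-th interval. Spoiler then selects one of the two parts as the new $i$-th interval, and all intervals with larger indices are reset to the whole chain. Over $[0,1]$, Builder can split forever. Over $\{0,\dots,2^b\}$, he can guarantee exactly $(b+1)^\ell-1$ splits. Indeed, if Spoiler always selects the shorter part, then the vector of the numbers $\lfloor\log_2(\text{length})\rfloor$ decreases lexicographically. If Builder always halves the last interval of length greater than~$1$, then this vector counts down in base $b+1$. Hence $g_{\Smc_\ell}(d)=2^{\Theta(d^{1/\ell})}$.

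\begin{theorem}\label{thm:tri}
Let $\Omc$ be a consistent \GALCQ{} ontology with a local ABox. There are $\varepsilon,c>0$ such that the following holds for all sufficiently large~$d$.
\begin{enumerate}
\item If $\Omc$ has a finitely valued model, then $g_\Omc(d)\le c$.
\item If $\Omc$ has a scattered model, but no finitely valued one, then $d^\varepsilon\le g_\Omc(d)\le d^c$.
\item If $\Omc$ has no scattered model, then $2^{d^\varepsilon}\le g_\Omc(d)\le2^{cd}$.
\end{enumerate}
Recognizing each of these cases is \ExpTime-complete, and hardness holds already for consistent \GALC{} ontologies. For every $\ell\ge1$, there is a consistent \GALC{} ontology with $g_\Omc(d)=2^{\Theta(d^{1/\ell})}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:match}(a), we can consider a matching system~$\Smc$. Case~1 is immediate. The upper bound in Case~2 follows from Lemmata~\ref{lem:rank}, \ref{lem:game}, and~\ref{lem:place}. The one in Case~3 holds because the first $d$ levels of a complete run have $2^{O(d)}$ nodes.

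For the lower bounds, we apply Lemma~\ref{lem:rank} to a run of depth~$d$ with $g_\Smc(d)$ values. By Lemma~\ref{lem:place}, no complete run has a strong $h$-ranking in Case~2, and none has an $h$-ranking in Case~3, for any~$h$. Lemma~\ref{lem:pump} therefore yields, respectively,
\[ d<\tau\,g_\Smc(d)^K\qquad\text{and}\qquad d<\tau\,(\log_2g_\Smc(d)+1)^K. \]

By Lemmata~\ref{lem:rank}--\ref{lem:game}, $\Omc$ has a scattered (finitely valued) model iff $\Smc$ has a complete run with a (strong) ranking. Since $|\Smc|$ is exponential and $k$ is polynomial in the size of~$\Omc$, Lemma~\ref{lem:game} decides this in exponential time.

For hardness, take an alternating Turing machine that works in polynomial space and always halts, together with an input word \citep{ChKS81}. An order system of polynomial size simulates it by keeping the bits of the tape in its registers. Builder resolves the existential choices and Spoiler the universal ones. Accepting states have the empty rule, and rejecting states have no rule. Now let Builder choose initially between this simulation and~$\Smc_0$. Lemma~\ref{lem:match}(b) gives a consistent ontology that falls under Case~1 if the machine accepts, and under Case~2 otherwise. With $\Smc_1$ in place of~$\Smc_0$, we obtain Case~3 instead of Case~2. As \ExpTime{} is closed under complement, all three problems are hard.

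The last claim follows by applying Lemma~\ref{lem:match}(b) to~$\Smc_\ell$.
\end{proof}

\section{Realizing Growth Exponents}

We now look inside the polynomial case. The idea is to compute with the logarithms of the lengths of intervals. An interval of length~$d^e$ represents the real number~$e$, and cutting it into $d$ equal pieces subtracts~$1$ from this number.

A \emph{budget program} has \emph{accounts} $e_1,\dots,e_N$ and a finite control graph. It is played with a real \emph{budget} $E\ge0$, which is the initial content of all accounts. There are four kinds of instructions:
\begin{itemize}
\item \emph{refill} an account, $e_i:=E$;
\item \emph{copy} an account, $e_i:=e_j$;
\item $\pay(I)$, for a non-empty set~$I$ of indices: Builder chooses amounts $a_i\in[0,e_i]$, $i\in I$, with sum~$1$, and each $a_i$ is subtracted from~$e_i$;
\item \emph{branch}: a specified player chooses the next instruction from a finite list, which is non-empty if the player is Spoiler.
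\end{itemize}
Builder loses if he cannot make a required choice, and wins all infinite plays. The \emph{threshold}~$E^*$ of the program is the infimum of the budgets for which he has a winning strategy.

\begin{lemma}\label{lem:budget}
If a budget program has a finite threshold~$E^*$, then Builder wins exactly for the budgets $E\ge E^*$. From such a program, one can compute a consistent \GALC{} ontology with growth exponent~$E^*$.
\end{lemma}
\begin{proof}
For an instruction~$\iota$, let $W_j(\iota)$ be the set of tuples $(E,e_1,\dots,e_N)$ with $0\le e_i\le E$ from which Builder can survive $j$ instructions, starting at~$\iota$. By induction on~$j$, these sets are upward closed within the set of such tuples. They are also topologically closed, since the payments range over a compact set. If a tuple lies in all $W_j(\iota)$, then the choices of Builder that guarantee $j$ further instructions form a decreasing sequence of non-empty compact sets, so one choice works for all~$j$. Hence $\bigcap_jW_j(\iota)$ is his winning region, which proves the first claim.

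By Lemma~\ref{lem:match}(b), it suffices to construct a suitable order system~$\Smc$. It represents account~$i$ by two registers, which hold the endpoints of an interval~$L_i$ of positive length~$|L_i|$. The first round sets all intervals to the whole chain, and refilling does the same for one interval. Copying and branching also take one round each.

To execute $\pay(I)$, Builder stores a \emph{box} $\prod_{i\in I}[x_i,y_i]\subseteq\prod_{i\in I}L_i$, with $x_i<y_i$, in auxiliary registers. In each subsequent round, Spoiler either accepts or rejects the current box. If he accepts it, then its sides become the new intervals~$L_i$, $i\in I$, and the instruction ends. If he rejects it, then Builder must store another box $\prod_{i\in I}[x_i',y_i']\subseteq\prod_{i\in I}L_i$ such that, for some $i\in I$,
\begin{equation}\label{eq:lex}
y_i\le x_i'\quad\text{and}\quad[x_j',y_j']=[x_j,y_j]\text{ for all $j\in I$ with $j<i$.}
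\end{equation}
This relation between boxes is transitive, and hence all boxes offered during one instruction have pairwise disjoint interiors. Moreover, the cells of any grid can be offered in lexicographic order. Over $[0,1]$, Builder need never run out of boxes, and so a winning strategy for the program yields a complete run.

For the upper bound on~$g_\Smc$, fix $0<\delta<1/N$ and $d\ge2$, and put
\[ D:=d^{1/(1-N\delta)},\qquad F:=4^{1/\delta}D,\qquad m:=\lceil F^{E^*}\rceil. \]
Over $\{0,\dots,m\}$, Builder follows a winning strategy for the budget~$E^*$ and maintains $|L_i|\ge F^{e_i}$. Suppose that this strategy pays the amounts~$a_i$. If $a_i<\delta$, he leaves $L_i$ undivided. Otherwise, he selects $\lceil D^{a_i}\rceil$ consecutive subintervals of~$L_i$ of length $\lceil F^{e_i-a_i}\rceil$. They fit, since their total length is at most $4D^{a_i}F^{e_i-a_i}\le F^{e_i}$. The resulting grid has at least $D^{1-N\delta}=d$ cells, and each cell preserves the invariant. Thus Builder survives $d$ rounds, which shows $g_\Smc(d)=O(d^{E^*/(1-N\delta)})$.

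For the lower bound, let $0\le E<E^*$. There is a~$J$ such that Builder cannot survive $J$ instructions with the budget~$E$. Let $D\ge2$ be an integer and $m\le D^E$. Consider a configuration at the beginning of an instruction~$\iota$ from which there is a run of depth $j(D+1)$ over $\{0,\dots,m\}$. We show by induction on~$j$ that
\[ (E,e_1,\dots,e_N)\in W_j(\iota),\qquad\text{where }e_i:=\log_D|L_i|. \]
For refilling, copying, and branching, this follows from the induction hypothesis and upward closure. For $\pay(I)$, consider the first $D$ boxes that Builder offers if Spoiler keeps rejecting. One of them has volume at most $\frac1D\prod_{i\in I}|L_i|$. Accepting it ends the instruction within $D+1$ rounds, with new logarithms $0\le e_i'\le e_i$ such that $\sum_{i\in I}(e_i-e_i')\ge1$. By the induction hypothesis, Builder survives $j-1$ further instructions from~$e'$. There is a payment with $a_i\le e_i-e_i'$ for all $i\in I$, and upward closure completes the induction.

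It follows that $g_\Smc(J(D+1)+1)>D^E$ for all $D\ge2$, and so $g_\Smc(d)=\Omega(d^E)$. As $\delta$ and $E$ were arbitrary, we get $g_\Smc(d)=d^{E^*+o(1)}$.
\end{proof}

Call a real number~$\alpha$ \emph{tame} if a Turing machine can, given~$n$, print an integer within distance~$1$ of $2^n\alpha$ using work space $o(n)$. Algebraic numbers are tame \citep{Jera12}. So are $\mathrm{e}$ and~$\pi$, by their usual rapidly converging series, since iterated products and quotients of integers are computable in logarithmic space \citep{HeAB02}. By the composition of space-bounded computations, rational affine images of tame numbers are tame.

We fix a tame $\alpha>0$ and construct a program with threshold~$\alpha$. The difficulty is that a larger account never harms Builder, so a program cannot impose upper bounds directly. As in Petri net constructions \citep{Lipt76}, we store each number together with its complement. Since the budget is unknown to the program, this allows us to check equations only up to some slack~$s$. The program uses this imprecise arithmetic to compute the digits of a number derived from~$\alpha$, and uses these digits to refute any positive slack.

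\paragraph{Constants.}
Choose an integer $Q\ge\alpha$, and let $P:=\lfloor Q/\alpha\rfloor+1\ge2$. Then $\beta:=P\alpha-Q$ satisfies $0<\beta\le\alpha$. Choose rationals $\kappa,\rho$ such that $0<2\kappa\le\beta$ and
\[ y^*:=2\beta-\rho\in[0,2\kappa]. \]
Since $y^*/\kappa$ is tame, we can compute in space $o(j)$ integers~$m_j$, with $m_0=0$, such that $z_j^*:=4^jy^*-\kappa m_j\in[0,2\kappa]$. The \emph{digits} $b_j:=m_{j+1}-4m_j$ lie in $\{-2,\dots,8\}$, and
\begin{equation}\label{eq:digits}
z_0^*=y^*,\qquad z_{j+1}^*=4z_j^*-\kappa b_j.
\end{equation}
A halting Turing machine with space bound $S(j)\ge\log j$ can be simulated by a counter machine in time $2^{O(S(j))}$ \citep{FiMR68}. Hence there is a deterministic counter machine~$M_\alpha$ that starts with empty counters, runs forever, and outputs $b_0,b_1,\dots$, using $2^{o(n)}$ steps for the first $n$ digits.

Below, $M$ is either $M_\alpha$, or the machine that alternates the steps of~$M_\alpha$ with those of another deterministic counter machine~$M'$ on separate counters, and halts if $M'$ does. We assume that only positive counters are decremented. There is a function $T(n)=2^{o(n)}$, independent of~$M'$, such that within $T(n)\ge1$ steps $M$ halts or outputs $n$ digits. Choose $n_0\ge0$ and a rational~$y_0$ such that
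\begin{equation}\label{eq:n0}
400\,T(n)^2\le2^n\text{ for all }n\ge n_0,\qquad 0\le y^*-y_0\le2\kappa\,2^{-n_0}.
\end{equation}

\paragraph{Variables and checks.}
A \emph{variable} is a block of $P$ accounts. We write $x$ for the content of its first account and $\bar x$ for the sum of the others. To \emph{guess}~$x$, the program refills the block and pays from it $Q$ times. Afterwards,
\[ x+\bar x=\mu:=PE-Q. \]
If $\mu<0$, then Builder loses. If $\mu\ge0$ and $E\le\alpha$, then he can obtain every $x\in[0,\mu]$, because $\mu-E\le\beta-\alpha\le0$.

The program can \emph{check} any inequality $\sum_ic_ie_i\ge c$ with rational~$c$ and non-negative rational~$c_i$, not all zero. After clearing denominators, and omitting the check if $c\le0$, these are natural numbers. Spoiler may either continue, or enter a routine that makes $c_i$ copies of each~$e_i$, pays $c$ times from the set of these copies, and then loops forever. Builder survives this routine iff the inequality holds.

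The program first guesses a variable~$y$, which it never changes. This fixes the \emph{slack}
\[ s:=2\mu-y-\rho. \]
Let $A,A'$ be rational affine expressions in the variables, such that the negative coefficients of variables in $A'-A$ add up to $-w\ge-2$. Let $A''$ result from $A'-A$ by replacing each such negative term $-cx$ by $c\bar x$. Then
\[ A'-A+2s=A''+(2-w)(y+\bar y)+2\bar y-2\rho, \]
and no account has a negative coefficient on the right-hand side. Therefore, the program can check $A\le A'+2s$. We denote this check by $A\sle A'$. The command $x\sget A$ guesses an auxiliary variable~$x'$, checks $x'\sle A$ and $A\sle x'$, and copies the block of~$x'$ to~$x$.

\paragraph{The program.}
The program $\Pi_M$ has variables $y,z,\theta$, and a variable~$c$ for each counter of~$M$. The counter value~$n$ is represented by approximately~$n\theta$.
\begin{enumerate}
\item Guess~$y$. Check $y\ge y_0$ and $0\sle0$; the latter says that $s\ge0$. Copy $y$ to~$z$.
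\item Execute $\theta\sget\kappa$, and then $\theta\sget\theta/2$ as often as Spoiler wishes. Execute $c\sget0$ for all counters.
\item Follow the control graph of~$M$, treating its instructions as follows.
\begin{itemize}
\item Increments and decrements become $c\sget c+\theta$ and $c\sget c-\theta$.
\item At a zero test, Builder chooses the outcome. The program checks $c\sle0$ if he claims zero, and $\theta\sle c$ otherwise.
\item On output of a digit~$b$, guess~$z'$, check $z'\sle4z-\kappa b$, and copy $z'$ to~$z$.
\item On halting, Builder loses.
\end{itemize}
Before each of these instructions, Builder may instead claim an \emph{overflow} of some counter~$c$. The program then checks $\kappa\sle c$ and loops forever.
\end{enumerate}

\begin{lemma}\label{lem:program}
For $E\le\alpha$, Builder wins $\Pi_M$ iff $E=\alpha$ and $M$ does not halt. For all sufficiently large~$E$, he wins $\Pi_M$ regardless of whether $M$ halts.
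\end{lemma}
\begin{proof}
Let $E=\alpha$, so that $\mu=\beta$, and assume that $M$ does not halt. Builder guesses $y=y^*$, which gives $s=0$. He performs all computations exactly, and claims an overflow as soon as a counter variable reaches~$\kappa$. As $\theta=\kappa2^{-i}$ for some~$i$, these variables stay in $[0,\kappa]$. By~\eqref{eq:digits}, $z$ takes the values $z_j^*\in[0,2\kappa]$. Hence all guesses lie in $[0,\mu]$ and all checks succeed, so Builder wins.

Conversely, fix a winning strategy for some $E\le\alpha$. Then $0\le\mu\le\beta$, and every inequality that is checked in a play of this strategy is true. The variable~$y$ is guessed before Spoiler makes any choice. For $\eta:=y^*-y$, we have
\begin{equation}\label{eq:slack}
0\le s=\eta-2(\beta-\mu)\le\eta\le2\kappa\,2^{-n_0}.
\end{equation}
We first show the following claim.
\begin{itemize}
\item[($*$)] If $T\ge1$ and $s\le\kappa/(100T^2)$, then Spoiler can force a correct simulation of the first $T$ steps of~$M$, without an overflow.
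\end{itemize}
After $i$ halvings, $|\theta-\kappa2^{-i}|\le4s$. Spoiler chooses $i$ such that $\kappa/(8T)<\kappa2^{-i}\le\kappa/(4T)$. Then
\[ 4sT<\frac{\kappa}{16T}\le\theta\le\frac{\kappa}{2T}. \]
Suppose that fewer than $T$ steps have been simulated, all of them correctly. A counter with value $n<T$ has been assigned at most $T$ times, and so its variable satisfies $|c-n\theta|\le2sT$. If $n\ge1$, then $c\ge\theta-2sT>2s$, and Builder cannot claim zero. If $n=0$, then $c+2s\le4sT<\theta$, and he cannot claim the opposite. Finally, $c+2s<(n+1)\theta\le\kappa/2$ excludes an overflow. This proves~($*$).

Assume now that $\eta>0$, and let $n$ be the least natural number with $2^n\eta>2\kappa$. By~\eqref{eq:slack}, we have $n>n_0$, and hence \eqref{eq:n0} gives
\[ s\le\eta\le4\kappa\,2^{-n}\le\frac{\kappa}{100\,T(n)^2}. \]
By~($*$), Spoiler can force $T(n)$ correct steps. Since Builder wins, $M$ does not halt during these steps, and thus it outputs $b_0,\dots,b_{n-1}$. Let $z_j$ be the value of~$z$ after $j$ outputs, and $\eta_j:=z_j^*-z_j$. We have $\eta_0=\eta\ge s$. By~\eqref{eq:digits} and the checks on~$z'$, we obtain inductively
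\[ \eta_{j+1}\ge4\eta_j-2s\ge2\eta_j. \]
Therefore $z_n\le z_n^*-2^n\eta<0$, which is impossible for an account.

Thus $\eta=0$, and \eqref{eq:slack} yields $s=0$ and $\mu=\beta$, i.e.\ $E=\alpha$. Now ($*$) applies to every~$T$, and so $M$ does not halt.

For the last statement, note that all accounts of variables always contain at least $E-Q$, and that every check has a positive coefficient on one of them. If $E$ is large enough, then all checks succeed, and Builder wins by claiming an overflow at the first opportunity.
\end{proof}

\begin{theorem}\label{thm:exp}
For every tame real $\alpha>0$, there is a consistent \GALC{} ontology with growth exponent~$\alpha$. Moreover, for each such~$\alpha$, it is undecidable whether a \GALC{} ontology has growth exponent~$\alpha$, even if it is known to be consistent and to have a growth exponent of at least~$\alpha$.
\end{theorem}
\begin{proof}
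By Lemma~\ref{lem:program}, the threshold of~$\Pi_M$ is finite, and equals~$\alpha$ if $M$ does not halt. If $M$ halts, then Builder loses with the budget~$\alpha$, and so the threshold exceeds~$\alpha$ by Lemma~\ref{lem:budget}. The same lemma turns $\Pi_M$ into a consistent ontology whose growth exponent is this threshold. Taking $M=M_\alpha$ proves the first claim. The rational constants $P,Q,\kappa,\rho,y_0$ do not depend on~$M'$, and hence the ontology can be computed from~$M'$. Its growth exponent is~$\alpha$ iff $M'$ does not halt, which is undecidable \citep{Mins67}.
\end{proof}

\section{Conclusions}

We have studied how many truth degrees are needed to satisfy a \GALCQ{} ontology with a local ABox up to a given depth. A consistent ontology needs only polynomially many degrees exactly if it has a scattered model, and otherwise it needs at least $2^{d^\varepsilon}$. Telling these situations apart has the same complexity as local consistency. The exponent in the polynomial case, on the other hand, can be transcendental, and no algorithm decides whether it equals~$1$. Both phenomena appear already in \GALC{} with a single role name.

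We have not shown that every ontology of polynomial growth has a growth exponent, nor characterized the set of all exponents. Theorem~\ref{thm:exp} also leaves open whether exponents can be approximated to any given precision. A further question is whether the trichotomy survives the addition of inverse roles and nominals. Together with number restrictions, they destroy the tree shape on which our rankings rely.

\end{document}
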